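# A SHORT CONVERGENCE PROOF FOR A PARAMETRIC CONTINUATION METHOD

Claude

*Autonomous unpublished manuscript*

### Abstract

Prashanth and Gupta gave a semilocal convergence theorem for the family of iterations, indexed by $\alpha\in[0,1]$, that joins Chebyshev's method to the Super-Halley method in Banach spaces. The theorem assumes a bounded, $\omega$-continuous second derivative and sufficiently small initial data. We prove it from one residual estimate with fixed constants and one induction, without their system of recurrence relations. We obtain the same existence and uniqueness balls, $R$-order at least two, and the same a priori error bound, once a factor missing from its printed statement is restored. An example shows that this correction is necessary.

*Mathematics Subject Classification.* 65J15, 47J25.

*Key words and phrases.* Chebyshev's method, Super-Halley method, semilocal convergence, $\omega$-continuity, a priori error bounds.

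## 1. Introduction

Consider the equation

$$F(x)=0,\tag{1}$$

where $F$ is a twice Fréchet differentiable map from an open convex subset $\Omega$ of a real or complex Banach space $X$ into a Banach space $Y$. A semilocal convergence theorem uses bounds on $F$ and data at a starting point to show that (1) has a solution and that a given iteration finds it.

For third order methods such theorems are usually proved by majorizing sequences, as in Ling and Xu [9], or by recurrence relations. Candela and Marquina [2] applied the second technique to Chebyshev's method, and Gutiérrez and Hernández [6] applied it to the Super-Halley method, both with $F''$ Lipschitz. Ezquerro and Hernández [4] and Hernández and Romero [7] worked with a general modulus $\omega$ for $F''$. Ezquerro, Gutiérrez and Hernández [3] constructed parametric third order methods by homotopy. Gupta and Prashanth [5] studied a method of this kind under a Hölder condition, and Prashanth and Motsa [12] studied one under a Lipschitz condition.

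Our subject is Theorem 1 of Prashanth and Gupta [11]. It concerns convex combinations of the Chebyshev and Super-Halley iterations when $F''$ is bounded and $\omega$-continuous and two initial parameters are small. Theirs is the only proof of it known to us. That proof introduces three coupled scalar sequences and relates them to the iterates by an induction on five inequalities. It then studies the sequences in three lemmas, which contain two more inductions, and ends with two separate cases.

We show that none of these sequences is needed. The constants computed at the starting point serve at every step, and after a rescaling of the norms they give

$$\|F(x_{n+1})\|\le\gamma\Delta^2\,\|F'(x_n)^{-1}F(x_n)\|^2 .$$

The closed form estimates follow from this inequality by a single short induction. The only tools are the mean value inequality and the Banach lemma.

The ingredients are classical. Following the inverse derivative and the Newton correction together is Kantorovich's idea [8]. A quadratic inequality with a fixed constant underlies the Newton–Mysovskikh theorem (see [10]). Proinov [13] gives an abstract theory of such arguments, and Roubal [14] gives a recent one based on residuals. Amat and Busquier [1] treat third order methods under the hypotheses used for Newton's method. The expansion of the residual about the Newton point and the standard uniqueness argument both occur in [11]. What we add is the observation that fixed constants recover the whole theorem, including the $n$-dependent factor in its error bound.

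Section 2 describes the method and proves the residual estimate. Section 3 proves the theorem and then treats the order $2+p$. Section 4 tests the error bounds on an example, and Section 5 concludes.

## 2. A residual estimate

Fix $\alpha\in[0,1]$ and a point $x_0\in\Omega$ at which $F'(x_0)$ has a bounded inverse. Write

$$\Gamma_n=F'(x_n)^{-1},\quad u_n=-\Gamma_nF(x_n),\quad L_n=-\Gamma_nF''(x_n)(u_n,\cdot),\quad G_n=I+\alpha L_n(I-L_n)^{-1}.$$

The continuation method is

$$y_n=x_n+u_n,\qquad x_{n+1}=y_n+v_n,\qquad v_n=\tfrac12L_nG_nu_n.\tag{2}$$

It is Chebyshev's method when $\alpha=0$ and the Super-Halley method when $\alpha=1$. We keep the assumptions of [11]:

- **C1.** $\|\Gamma_0\|\le\beta$.
- **C2.** $\|u_0\|\le\eta$.
- **C3.** $\|F''(x)\|\le M$ on $\Omega$.
- **C4.** $\|F''(x)-F''(y)\|\le\omega(\|x-y\|)$ on $\Omega$, with $\omega:\mathbf R_+\to\mathbf R_+$ continuous and nondecreasing.
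- **C5.** $\omega(sr)\le h(s)\omega(r)$ for $s\in[0,1]$ and $r\ge0$, with $h:[0,1]\to\mathbf R_+$ continuous and nondecreasing.

Put $a=M\beta\eta$, $b=\beta\eta\,\omega(\eta)$ and $A=\int_0^1h(s)(1-s)\,ds$. Assume $0<a<1/2$, and define the numbers

$$\kappa=1+\frac{\alpha a}{1-a},\qquad \nu=\frac{a\kappa}2,\qquad c=a\nu\Big(1+\frac\nu2\Big)+\frac a2(\kappa-1),$$

$$\Delta=1-a(1+\nu),\qquad \gamma=\frac{\kappa Ab+c}{\Delta^2}.$$

Since $1\le\kappa<2$, we have $0<\Delta<1-a$. In the notation of [11], $a=a_0$, $b=b_0$, $\Delta=1/f(a_0)$ and $\kappa Ab+c=g(a_0,b_0)$. Thus $\Delta$ and $\gamma$ are the same numbers as there.

Multiply the norm of $X$ by $1/\eta$ and the norm of $Y$ by $\beta/\eta$, and replace $\omega(r)$ by $\beta\eta\,\omega(\eta r)$. This changes neither the iterates nor the numbers just defined. In all proofs we may therefore assume

$$\beta=\eta=1,\qquad M=a,\qquad\omega(1)=b.\tag{3}$$

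In particular, $F'$ is then Lipschitz on $\Omega$ with constant $a$.

We use the Banach lemma in the following form: if $T$ is invertible and $\|T^{-1}\|\|S-T\|\le\delta<1$, then $S$ is invertible and $\|S^{-1}\|\le\|T^{-1}\|/(1-\delta)$.

**LEMMA 1.** *Assume (3). Suppose that $x_n\in\Omega$, that $\Gamma_n$ exists, that $\|u_n\|\le1$, and that $\|\Gamma_n\|\|u_n\|\le t\le1$. Then $x_{n+1}$ is defined and $\|v_n\|\le t\nu\|u_n\|$. If moreover $y_n,x_{n+1}\in\Omega$, then*

$$\|F(x_{n+1})\|\le\big(A\omega(\|u_n\|)+ct\big)\|u_n\|^2\le\big(\gamma\Delta^2-c(1-t)\big)\|u_n\|^2.\tag{4}$$

*Proof.* Drop the index $n$. Since $\|L\|\le at\le a$, the operator $G$ exists and $\|G-I\|\le t(\kappa-1)$. Hence $\|G\|\le\kappa$ and $\|v\|\le t\nu\|u\|$.

By (2), $F'(x)v=-\frac12F''(x)(u,Gu)$, and so

$$F(y+v)=\Big[F(y)-\tfrac12F''(x)(u,u)\Big]+\Big[F(y+v)-F(y)-F'(x)v\Big]-\tfrac12F''(x)\big(u,(G-I)u\big).$$

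As $F(x)+F'(x)u=0$, the first bracket is a Taylor remainder. It is the increment over $[0,1]$ of

$$s\mapsto F(x+su)+(1-s)F'(x+su)u+\tfrac12(1-s)^2F''(x)(u,u),$$

whose derivative is $(1-s)[F''(x+su)-F''(x)](u,u)$. By C4, C5 and the mean value inequality, its norm is at most $A\omega(\|u\|)\|u\|^2$.

The second bracket equals $\int_0^1[F'(y+sv)-F'(x)]v\,ds$, so its norm is at most $a(\|u\|+\frac12\|v\|)\|v\|\le ta\nu(1+\frac\nu2)\|u\|^2$. The last term has norm at most $t\frac a2(\kappa-1)\|u\|^2$.

Adding the three bounds gives the first inequality in (4). The second holds because $\omega(\|u\|)\le b\le\kappa b$. $\square$

## 3. Convergence analysis

For $\gamma\le1$ let

$$R=\frac{1+\nu}{1-\gamma\Delta}=\frac{2-a+(\alpha-1)a^2}{2(1-a)(1-\gamma\Delta)},$$

as in [11]. Open and closed balls are denoted by $\mathcal B$ and $\overline{\mathcal B}$. We say that $x_n\to x^*$ with $R$-order at least $\rho$ if $\|x^*-x_n\|=O(\theta^{\rho^n})$ for some $\theta\in(0,1)$.

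**THEOREM 1.** *Assume C1–C5, $0<a<1/2$, $\gamma\le1$ and $\overline{\mathcal B}(x_0,R\eta)\subseteq\Omega$. Then the iteration (2) is well defined and converges, with $R$-order at least two, to a solution $x^*$ of (1). The points $x_n$, $y_n$ and $x^*$ lie in $\overline{\mathcal B}(x_0,R\eta)$, and $x^*$ is the unique solution in $\mathcal B\big(x_0,\frac2{M\beta}-R\eta\big)\cap\Omega$. With $t_n=\gamma^{2^n-1}$, we have for all $n\ge0$*

$$\|x^*-x_n\|\le\frac{2-at_n+(\alpha-1)a^2t_n}{2(1-at_n)}\cdot\frac{t_n\Delta^n\eta}{1-\gamma^{2^n}\Delta}.\tag{5}$$

*Proof.* Assume (3), and note that $t_{n+1}=\gamma t_n^2\le t_n\le\gamma^n$.

*Convergence.* We show by induction that $x_n\in\Omega$, that $\Gamma_n$ exists, and that

$$\|\Gamma_n\|\le\Delta^{-n},\qquad\|u_n\|\le t_n\Delta^n.\tag{6}$$

For $n=0$ this is C1 and C2. Suppose it holds up to $n$. Then Lemma 1 applies with $t=1$ at each of these indices. The distances from $x_0$ to $y_n$ and to $x_{n+1}$ are therefore at most $(1+\nu)\sum_{k\le n}(\gamma\Delta)^k<R$, so both points lie in $\Omega$. Next,

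$$\|\Gamma_n\|\,\|F'(x_{n+1})-F'(x_n)\|\le a(1+\nu)\|\Gamma_n\|\|u_n\|\le1-\Delta.$$

By the Banach lemma, $\Gamma_{n+1}$ exists and $\|\Gamma_{n+1}\|\le\Delta^{-n-1}$. Finally, (4) gives

$$\|u_{n+1}\|\le\Delta^{-n-1}\cdot\gamma\Delta^2\cdot(t_n\Delta^n)^2=t_{n+1}\Delta^{n+1},$$

which completes the induction.

Since $\|x_{n+1}-x_n\|\le(1+\nu)(\gamma\Delta)^n$, the iterates converge to some $x^*\in\overline{\mathcal B}(x_0,R)$, and $F(x^*)=0$ by (4).

*Error bound.* Fix $n$ and put

$$t=t_n,\qquad q=\gamma t\Delta=\gamma^{2^n}\Delta,\qquad \varepsilon=ct(1-t)/\Delta.$$

Then $0\le\varepsilon\le q<1$, because $c\le\gamma\Delta^2$. By (6), Lemma 1 applies with this $t$ at every index $k\ge n$, and

$$\|u_{k+1}\|\le\Delta^{-k-1}\big(\gamma\Delta^2-c(1-t)\big)\,t\Delta^k\,\|u_k\|=(q-\varepsilon)\|u_k\|.$$

Summing a geometric series, we get

$$\|x^*-x_n\|\le\frac{1+t\nu}{1-q+\varepsilon}\,\|u_n\|\le R\|u_n\|.\tag{7}$$

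The first fraction in (5) equals $P=1+t\nu\frac{1-a}{1-at}\ge1$. As $a\nu\le c$ and $\Delta\le1-at$, we have $1+t\nu-P=\frac{a\nu t(1-t)}{1-at}\le\varepsilon$. Hence

$$\frac{1+t\nu}{1-q+\varepsilon}\le\frac{P+\varepsilon}{1-q+\varepsilon}\le\frac P{1-q},$$

and (5) follows from (6) and (7).

*Uniqueness.* Let $r=\|x^*-x_0\|$, so that $ar\le aR=\frac{1-\Delta}{1-\gamma\Delta}\le1$. Expanding $F(x^*)=0$ to first order about $x_0$ gives $r\le1+ar^2/2$. This excludes $r=1/a$, since $a<1/2$. Thus $r<1/a\le2/a-R$, and $x^*$ belongs to $\mathcal B(x_0,2/a-R)\cap\Omega$.

For any $z$ in this set, the operator $Q=\int_0^1F'(x^*+s(z-x^*))\,ds$ satisfies

$$\|Q-F'(x_0)\|\le\tfrac a2\big(R+\|z-x_0\|\big)<1,$$

so it is invertible. Hence $F(z)=Q(z-x^*)$ vanishes only for $z=x^*$.

*Order.* The choice $z=x^*$ shows that $F'(x^*)$ is invertible, so $C=\sup_n\|\Gamma_n\|$ is finite. By (4), $C\|u_{n+1}\|\le(C\|u_n\|)^2$. Choose $N$ with $C\|u_N\|\le1/2$. Then $C\|u_n\|\le2^{-2^{n-N}}$ for $n\ge N$, and (7) gives $R$-order at least two. $\square$

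*Remark 1 (the hypotheses of [11]).* Besides C1–C5 and the inclusion of the ball in $\Omega$, the theorem in [11] assumes $0<a\le r_0=0.380778$ and $b\le\Phi(a)$. These conditions imply ours. Indeed, $8(1-a)^2(\Delta^2-c)$ expands to

$$D(a)=2(\alpha-1)^2a^6-(\alpha^2+2\alpha-3)a^5+2(9\alpha-8)a^4-(8\alpha+1)a^3-4(\alpha-9)a^2-32a+8,$$

so $\gamma\le1$ is equivalent to

$$8A(1+(\alpha-1)a)(1-a)\,b\le D(a).$$

With $\Phi$ as printed in [11, (25)], the condition $b\le\Phi(a)$ is this inequality with the smaller right side $D(a)-27a^2-2(1-\alpha)(2-\alpha)a^6$.

*Remark 2 (the conclusions of [11]).* The two balls and the order in Theorem 1 are those of [11]. The bound (5) is exactly the limit of the estimate [11, (28)] reached in the proof there. In the displayed statement [11, (26)], the factor $a_0^2$ after $\alpha-1$ is missing. Section 4 shows that the bound can fail without it.

### 3.1. The $R$-order $2+p$

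The same lemma gives the higher order considered in [11, §3.1].

**COROLLARY 1.** *Under the hypotheses of Theorem 1, suppose that $h(s)\le s^p$ on $[0,1]$ for some $p\in(0,1]$. Then the $R$-order is at least $2+p$. With $\tau_n=\gamma^{((2+p)^n-1)/(1+p)}$,*

$$\|x^*-x_n\|\le\frac{2-a\tau_n+(\alpha-1)a^2\tau_n^2}{2(1-a\tau_n)}\cdot\frac{\tau_n\Delta^n\eta}{1-\gamma^{(2+p)^n}\Delta}.\tag{8}$$

*Proof.* Under (3) we have $\omega(\|u_n\|)\le b\|u_n\|^p$. Taking $t=\|\Gamma_n\|\|u_n\|\le C\|u_n\|$ in (4) gives $\|u_{n+1}\|\le C(Ab+cC)\|u_n\|^{2+p}$, and the order follows as before.

If $\|u_n\|\le t$ in Lemma 1, then (4) gives $\|F(x_{n+1})\|\le\gamma\Delta^2t^p\|u_n\|^2$. Since $\tau_{n+1}=\gamma\tau_n^{2+p}$, the induction for (6) now yields $\|u_n\|\le\tau_n\Delta^n$. For $k\ge n$ it follows that $\|L_k\|\le a\tau_n$, and that

$$\|u_{k+1}\|\le\gamma\Delta\tau_n^{1+p}\|u_k\|,\qquad\|x_{k+1}-x_k\|\le\Big[1+\frac{a\tau_n}2\Big(1+\frac{\alpha a\tau_n}{1-a\tau_n}\Big)\Big]\|u_k\|.$$

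Summing over $k\ge n$ gives (8). $\square$

The bound [11, (33)] has $a^2\tau_n$ where (8) has $a^2\tau_n^2$. The next example shows that the square cannot be omitted.

## 4. A numerical example

*Example 1.* Let $\Omega=X=Y=\mathbf R$, $F(x)=1-x+x^2/8$, $x_0=0$ and $\alpha=0$.

*Solution.* Take $\beta=\eta=1$, $M=1/4$, $\omega=0$, $h(s)=s$ and $p=1$. Then $a=1/4$ and $b=0$, which satisfy the printed hypotheses of [11]. We find

$$\Delta=\frac{23}{32},\qquad\gamma=\frac{34}{529},\qquad R=\frac{46}{39},\qquad x_1=\frac98,\qquad x^*=4-2\sqrt2.$$

The errors and the bounds, rounded to six decimals, are as follows.

| $n$ | $x^*-x_n$ | bound (5) | bound (8) | [11, (26)] as printed | [11, (33)] as printed |
|---|---|---|---|---|---|
| 0 | 1.171573 | 1.179487 | 1.179487 | 0.524217 | 1.179487 |
| 1 | 0.046573 | 0.046617 | 0.046576 | 0.045198 | 0.046487 |

At both indices, (5) and (8) exceed the true error by less than one percent. The printed form of [11, (26)] fails at both indices, and that of [11, (33)] fails at $n=1$.

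## 5. Conclusions

Under C1–C5, with $0<a<1/2$, $\gamma\le1$ and $\overline{\mathcal B}(x_0,R\eta)\subseteq\Omega$, the theorem of Prashanth and Gupta, with its misprint corrected, follows from the residual estimate (4) and the induction (6). The proof needs no auxiliary recurrences, no monotonicity lemmas and no division into cases. It does not use the condition $h\le1$ imposed in Lemmas 2 and 3 of [11]. It also gives $R$-order at least two in the boundary case $\gamma=1$, where the argument of [11] yields only a linear rate.
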